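# Facets of the integer capacity-cover polyhedron via multi-level augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the facets of the *integer capacity-cover polyhedron*, in which unit demands are covered by integer multiples of arbitrary positive integer capacities. Mazur and Hall augmented a facet of an integer knapsack-cover polyhedron to a facet of this polyhedron by giving a set of binary variables one common coefficient. We allow several coefficients, use knapsack-cover faces at several demands, and obtain necessary and sufficient conditions that account for every nontrivial facet. Starting from a nontrivial knapsack-cover facet other than the knapsack constraint, the conditions reduce to a counting rule. One starting facet can yield exponentially many inequivalent facets.

We also answer the completeness question of Mazur and Hall for distinct capacities that are all at least 2. Their inequalities suffice for every number of customers exactly when there is a single capacity or the capacities are 2 and 3. Measured by the factor by which installed capacity must be multiplied, their system has worst-case gap exactly 2. Augmenting from a knapsack-cover polyhedron with an additional unit capacity lowers the gap to at most 3/2. Valid inequalities with at most $r$ distinct positive coefficients on the binary variables have worst-case gap $1+\Theta(1/r)$.

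## 1 Introduction

Fix positive integers $C_1\le\dots\le C_t$. The subject of this paper is the *integer capacity-cover (ICC) polyhedron*

$$P_{\rm CC}(m):=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^m\times\mathbb Z_+^t:\ \sum_{i=1}^m x_i\le\sum_{k=1}^t C_ky_k\Big\}.$$

Here $x_i$ records whether a facility serves customer $i$, and $y_k$ counts the installed units of capacity $C_k$. Fixing the set of served customers leaves an *integer knapsack-cover (IKC) polyhedron*

$$P_{\rm KC}(b):=\operatorname{conv}\Big\{y\in\mathbb Z_+^t:\ \sum_{k=1}^t C_ky_k\ge b\Big\}.$$

Mazur and Hall [9] showed that facets pass from the second family to the first. Let $I$ be a nonempty set of customers, and let $\alpha y\ge\beta$ represent a nontrivial facet of $P_{\rm KC}(|I|)$. Their *augmented knapsack-cover (AKC) inequality* is

$$\sum_{i\in I}x_i\le |I|+\rho^*(\alpha y-\beta),\tag{1}$$

where $\rho^*$ is the largest multiplier that keeps it valid. Their main result [9, Theorems 3 and 4] is that (1) represents a facet when $|I|>\rho^*\beta$. They asked whether these facets, their coefficient reduction inequalities and the variable bounds describe $P_{\rm CC}(m)$. We call these three families together the *Mazur–Hall system*.

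Our main result, Theorem 1, is a necessary and sufficient condition that covers every nontrivial facet of $P_{\rm CC}(m)$, for all capacities and all $m$. It compares the partial sums of the $x$-coefficients with the value function of a knapsack-cover problem. We use it and the underlying comparison to prove the following.

- For a nontrivial IKC facet other than the knapsack constraint itself, a counting rule identifies all ICC facets that augment it (Theorem 2). Where (1) gives one facet, there can be $2^{\Omega(t)}$ that are inequivalent under permutations of the customers (Theorem 3).
- If $2\le C_1<\dots<C_t$, the Mazur–Hall system is complete for all $m$ if and only if $t=1$ or $C=(2,3)$ (Theorem 5).
- In the worst case, a point of that system needs its $y$-part doubled to enter $P_{\rm CC}(m)$, even after all augmentations of IKC facets are added (Theorems 6 and 7).
- Augmenting from an IKC polyhedron with an extra capacity 1 reduces this factor to at most $3/2$. Valid inequalities with at most $r$ distinct positive $x$-coefficients reduce it to at most $1+1/(r+1)$, and the order $1/r$ is best possible (Theorems 4, 6 and 8).

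### 1.1 Overview and placement

Relaxing $x$ to $[0,1]^m$ does not change $P_{\rm CC}(m)$, so it is a continuous knapsack polyhedron with unit bounds. For one capacity, Magnanti, Mirchandani & Vachani [8] describe it by residual capacity inequalities. For divisible capacities, Wolsey & Yaman [14] give a description that builds on the IKC results of Pochet & Wolsey [11], and Chen & Dai [4] give a separation algorithm. Yaman [15] studies IKC facets for general capacities.

The closest work is that of Dash, Günlük & Wolsey [5]. They bound the number of distinct nonzero coefficients of the continuous variables in a facet by $2^t-t$. For $t=2$ they show that there is only one, and they obtain the convex hull from the results of Agra & Constantino [1]. For $t=3$ they give a facet with different nonzero coefficients, so a negative answer to the question of [9] is not surprising. What we add is the exact facet criterion for every $t$, the classification of the capacities for which the system fails, and the size of the failure. Theorem 4 is a unit-demand form of the reduction to one continuous variable used in [5, 14].

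An augmentation is a simultaneous lifting in the sense of Zemel [16], who describes lifted facets as extreme points of an auxiliary polyhedron. Theorem 2 identifies these extreme points in our setting. Lifting with a common coefficient is studied by Easton & Hooker [6], and sequential lifting of continuous variables by Richard, de Farias & Nemhauser [12].

Several of our tools are borrowed. The counting rule involves the piecewise linear case of the interpolation condition of Schoenberg & Whitney [13]. The exchange argument for symmetric binary variables is standard; see [3, Appendix A] for a recent instance. Section 5 uses a balancing move familiar from scheduling on identical machines (see Alon *et al.* [2]). It also compares load vectors under all concave objectives at once, as in Goel & Meyerson [7].

### 1.2 Some notation

We write $[n]:=\{1,\dots,n\}$, $Cy:=\sum_k C_ky_k$ and $x(I):=\sum_{i\in I}x_i$. The vector $\mathbf 1_I$ is the incidence vector of $I$, and $\mathbf e_k$ is a unit vector. A facet is *trivial* if a variable bound represents it. A point is *tight* for an inequality if it satisfies it with equality.

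## 2 The integer knapsack-cover polyhedron

For a vector $\alpha>0$ and an integer $\ell\ge0$, let

$$F_\alpha(\ell):=\min\{\alpha y:\ y\in\mathbb Z_+^t,\ Cy\ge\ell\},$$

and let $Y_\alpha(\ell)$ be the finite set of minimizers. Its convex hull is a face of $P_{\rm KC}(\ell)$. The function $F_\alpha$ is nondecreasing and $F_\alpha(0)=0$. The usual dynamic program computes $F_\alpha(0),\dots,F_\alpha(m)$ in $O(tm)$ operations.

**Proposition 1** *Let $b\ge1$, and let $\alpha y\ge\beta$ represent a nontrivial facet of $P_{\rm KC}(b)$. Then $\alpha>0$, $\beta=F_\alpha(b)>0$, and $Y_\alpha(b)$ affinely spans the hyperplane $\alpha y=\beta$. Unless the inequality is a multiple of $Cy\ge b$, some $y\in Y_\alpha(b)$ has $Cy>b$, and so $F_\alpha(b+1)=\beta$.*

**Proof.** The recession cone is $\mathbb R_+^t$, so the polyhedron is full-dimensional and $\alpha\ge0$. If $\beta\le0$, the inequality follows from the bounds. Hence $\beta>0$, and the feasible points $b\mathbf e_k$ give $\alpha>0$. The facet is the convex hull of $Y_\alpha(b)$. If all of these points satisfy $Cy=b$, the two hyperplanes coincide. ■

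## 3 The integer capacity-cover polyhedron

### 3.1 Dimension and trivial facets

The points $(0,0)$, $(0,\mathbf e_k)$ and $(\mathbf e_i,\mathbf e_1)$ show that $P_{\rm CC}(m)$ has dimension $m+t$.

**Proposition 2** *Every nontrivial facet of $P_{\rm CC}(m)$ is represented by an inequality*

$$ax\le a_0+\alpha y\qquad\text{with } a\ge0,\ a\ne0,\ a_0\ge0,\ \alpha>0.\tag{2}$$

**Proof.** The origin gives $a_0\ge0$, and the recession directions give $\alpha\ge0$. If $a_i<0$, the face lies in $x_i=0$, so it is trivial. If $a=0$, the inequality follows from the bounds. The same is true if some $\alpha_k=0$, because the point $(\mathbf 1_{[m]},m\mathbf e_k)$ then gives $\sum_i a_i\le a_0$. ■

The *coefficient reduction (CR) inequalities* of [9] are the valid inequalities

$$x(I)\le\sum_{k=1}^t\min\{C_k,|I|\}\,y_k,\qquad\emptyset\ne I\subseteq[m].$$

Any valid inequality $x(I)\le\alpha y$ is implied by one of them and the bounds, since setting $y=\mathbf e_k$ shows that $\alpha_k\ge\min\{C_k,|I|\}$.

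### 3.2 Profiles and validity

By symmetry we may assume $a_1\ge\dots\ge a_m$ in (2). Put $a_{m+1}:=0$. The *levels* of the inequality are the indices $b_1<\dots<b_r$ at which $a_b>a_{b+1}$, so $r$ is the number of distinct positive $x$-coefficients. Its *profile* is the concave nondecreasing function

$$\psi(\ell):=\sum_{i\le\min\{\ell,m\}}a_i-a_0=-a_0+\sum_{j=1}^r w_j\min\{\ell,b_j\},\qquad w_j:=a_{b_j}-a_{b_j+1}>0.$$

An integer $\ell\in[0,m]$ is a *contact* if $\psi(\ell)=F_\alpha(\ell)$. We write $T$ for the set of contacts.

**Proposition 3** *Inequality (2) is valid if and only if $\psi(\ell)\le F_\alpha(\ell)$ for $\ell=0,\dots,m$. Equivalently, $\psi(Cy)\le\alpha y$ for all $y\in\mathbb Z_+^t$. In that case a feasible integer point with $x([m])=\ell$ is tight if and only if $\ell\in T$, $x$ selects $\ell$ largest coefficients, and $y\in Y_\alpha(\ell)$.*

**Proof.** Among feasible points with $x([m])=\ell$, the vectors $x$ and $y$ can be chosen independently. The maximum of $ax-a_0$ is $\psi(\ell)$, and the minimum of $\alpha y$ is $F_\alpha(\ell)$. For fixed $y$, the maximum of $ax-a_0$ is $\psi(Cy)$. ■

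## 4 Multi-level augmented inequalities for the ICC polyhedron

### 4.1 Two motivating examples

Let $C=(6,9,13)$ and $m=18$. The inequality $6y_1+9y_2+12y_3\ge18$ represents a facet of $P_{\rm KC}(18)$, with tight points $3\mathbf e_1$, $2\mathbf e_2$ and $\mathbf e_1+\mathbf e_3$. Its value function is as follows.

| $\ell$ | 0 | 1–6 | 7–9 | 10–13 | 14–15 | 16–18 |
|---|---|---|---|---|---|---|
| $F_\alpha(\ell)$ | 0 | 6 | 9 | 12 | 15 | 18 |

Up to scaling, the AKC inequality has as its profile the line of slope $6/5$ through $(18,18)$. This line touches $F_\alpha$ at 13 but passes below it at 15. A profile with a bend can touch at both places:

$$2\sum_{i=1}^{14}x_i+\sum_{i=15}^{18}x_i\le14+6y_1+9y_2+12y_3.\tag{3}$$

Now let $C=(3,4)$ and $m=5$, and consider

$$x([5])\le1+2y_1+3y_2.\tag{4}$$

Its contacts are 3, 4 and 5. The corresponding sets $Y_\alpha(\ell)$ are the single points $\mathbf e_1$, $\mathbf e_2$ and $2\mathbf e_1$, so none of them is an IKC facet. Nevertheless both (3) and (4) represent facets, as we show next.

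### 4.2 The facet criterion

Put $b_0:=0$ and call $b_0,\dots,b_r$ the *knots*. The intervals $[b_{j-1},b_j]$ are the *pieces*. A piece is *short* if it has length 1, and *long* otherwise.

Deleting the interiors of the short pieces from $[0,b_r]$ leaves disjoint closed intervals, which we call *runs*. A run is either a union of consecutive long pieces or a single knot. In the second case it has zero pieces. Every integer in $[0,b_r]$ lies in a run.

The IKC faces at the contacts enter through the linear space

$$V:=\Big\{\sum\nu_{\ell,y}\,y:\ \ \sum\nu_{\ell,y}=0,\ \ \sum\nu_{\ell,y}\min\{\ell,b_j\}=0\ \text{ for all } j\in[r]\Big\}.$$

Here the $\nu_{\ell,y}$ are real, and each sum ranges over $\ell\in T$ and $y\in Y_\alpha(\ell)$. The space $V$ contains the difference of any two points of the same set $Y_\alpha(\ell)$. Since $\alpha y=\psi(\ell)$ in every term, $V$ is orthogonal to $\alpha$.

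**Theorem 1** *Up to permutations of the $x_i$, the nontrivial facets of $P_{\rm CC}(m)$ are represented exactly by the inequalities (2) that have $\psi\le F_\alpha$ on $\{0,\dots,m\}$ and satisfy the following conditions.*

1. *Either $b_r=m$, or $b_r+1$ is a contact.*
2. *Every long piece has a contact in its interior, and every run of $n$ pieces contains at least $n+1$ contacts.*
3. *$\dim V=t-1$.*

*More generally, a valid inequality (2) that satisfies conditions 1 and 2 represents a face of dimension $m+\dim V$.*

**Proof.** By Propositions 2 and 3, we need only determine when a valid inequality (2) represents a facet. Let $G$ be its face.

Let $\mathcal S$ be the space of functions on $\{0,\dots,m\}$ spanned by the constant 1 and the functions $\min\{\ell,b_j\}$. Its members are the functions that are affine on each piece and constant on $[b_r,m]$. Their values at the knots may be prescribed freely.

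To $\chi\in\mathcal S$ associate $\lambda_0:=-\chi(0)$ and $\lambda_i:=\chi(i)-\chi(i-1)$. This identifies $\mathcal S$ with the pairs $(\lambda_0,\lambda)$ in which $\lambda$ is constant on each *block* $\{b_{j-1}+1,\dots,b_j\}$ and zero beyond $b_r$. By Proposition 3, for such a pair the equation $\lambda x=\lambda_0+\mu y$ holds on $G$ if and only if

$$\chi(\ell)=\mu y\qquad\text{for all }\ell\in T\text{ and }y\in Y_\alpha(\ell).\tag{5}$$

We also need one observation. If $\ell>b_r$ is a contact, then

$$\psi(b_r)\le F_\alpha(b_r)\le F_\alpha(b_r+1)\le F_\alpha(\ell)=\psi(b_r).\tag{6}$$

Hence $b_r$ and $b_r+1$ are both contacts, and $Y_\alpha(b_r+1)\subseteq Y_\alpha(b_r)$.

*(a) Conditions 1 and 2 are necessary.* If $G$ is a facet, every equation that holds on it is a multiple of $ax=a_0+\alpha y$. It therefore suffices to find, in each case of failure, a nonzero equation on $G$ that does not involve $y$.

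If condition 1 fails, (6) shows that no contact exceeds $b_r$. Then $x_m=0$ on $G$.

If a long piece has no interior contact, every tight integer point is constant on the corresponding block. Then $x_i=x_{i+1}$ on $G$ for two indices of that block.

Suppose that a run of $n$ pieces contains at most $n$ contacts. It has $n+1$ knots, so some nonzero $\chi\in\mathcal S$ vanishes at these contacts and at all knots outside the run. This function vanishes on every other run. By (6) it also vanishes at any contact beyond $b_r$. Thus (5) holds with $\mu=0$.

*(b) Under conditions 1 and 2, every equation on $G$ comes from $\mathcal S$.* Let $\lambda x=\lambda_0+\mu y$ hold on $G$. At a contact interior to a piece, a tight point selects a nonempty proper subset of the block. Any other subset of the same size also gives a tight point. Exchanging two indices shows that $\lambda$ is constant on the block. Blocks of short pieces have only one index.

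If $b_r<m$, choose $y\in Y_\alpha(b_r+1)$. By (6), the points $(\mathbf 1_{[b_r]},y)$ and $(\mathbf 1_{[b_r]}+\mathbf e_i,y)$ are tight for every $i>b_r$. Hence $\lambda_i=0$.

*(c) Under condition 2, a function $\chi\in\mathcal S$ that vanishes on $T$ is zero.* A run of zero pieces is itself a contact. In a run of $n\ge1$ pieces, some piece contains two of the $n+1$ contacts, so $\chi$ vanishes on that piece. An adjacent piece of the run then has one zero at the common knot and another in its interior. Repeating this argument covers the run. So $\chi$ vanishes at every knot.

*(d) The dimension of $G$.* Assume conditions 1 and 2. For fixed $\mu$, (5) is a linear system in the $r+1$ coefficients of $\chi$. By the definition of $V$, it is solvable if and only if $\mu$ is orthogonal to $V$. By (c), the solution is unique.

Together with (b), this shows that the equations holding on $G$ form a space of dimension $t-\dim V$. Since $T\neq\emptyset$, the face is nonempty, and so $\dim G=m+\dim V$. It is a facet exactly when condition 3 holds, and it is nontrivial because $a\ne0$ and $\alpha>0$. ■

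**Example.** Inequality (3) has a single run with two pieces, $[0,14]$ and $[14,18]$. Its contacts are 13, 15 and 18, and differences of points of $Y_\alpha(18)$ already span a space of dimension 2.

Inequality (4) has one piece and three contacts. The weights $1,-2,1$ on these contacts give $(3,-2)\in V$. Thus both inequalities represent facets. ■

### 4.3 All augmentations of a knapsack-cover facet

Let $\alpha y\ge\beta$ represent a nontrivial facet of $P_{\rm KC}(|I|)$. We say that an inequality *augments* it over $I$ if the substitution $x=\mathbf 1_I$ yields a positive multiple of $\alpha y\ge\beta$. For such inequalities only condition 2 of Theorem 1 needs to be checked.

**Theorem 2** *Let $1\le b\le m$. Suppose that $\alpha y\ge\beta$ represents a nontrivial facet of $P_{\rm KC}(b)$ and is not a multiple of $Cy\ge b$. Up to scaling and permutations of $[b]$, the facet-representing inequalities of $P_{\rm CC}(m)$ that augment it over $[b]$ are exactly the inequalities*

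$$\sum_{i=1}^b a_i(1-x_i)+\alpha y\ge\beta,\qquad a_1\ge\dots\ge a_b\ge0,\tag{7}$$

*whose profile is at most $F_\alpha$ on $\{0,\dots,b\}$ and satisfies condition 2.*

**Proof.** An augmenting facet is nontrivial, so $a\ge0$. By Proposition 1 there is a point $y^0\in Y_\alpha(b)$ with $Cy^0>b$. For $i>b$, the feasible point $(\mathbf 1_{[b]}+\mathbf e_i,y^0)$ gives $a_i=0$. The facet therefore has the form (7), and the two stated conditions are necessary by Theorem 1.

Conversely, suppose that they hold. Since $\psi(0)\le0<\beta$, inequality (7) has the form (2). Its profile equals $\beta$ from $b_r$ onward, and $b_r\le b$, so it is valid. As $F_\alpha(b+1)=\beta$, every $\ell$ with $b_r\le\ell\le\min\{m,b+1\}$ is a contact. This gives condition 1. Differences of points of $Y_\alpha(b)$ span a space of dimension $t-1$, which gives condition 3. ■

The theorem of Mazur and Hall is the case of a single piece $[0,b]$ with slope $1/\rho^*$. The end point $b$ is a contact, and maximality of $\rho^*$ supplies a second contact. The hypothesis $b>\rho^*\beta$ says that this second contact is not 0. It also excludes the starting inequality $Cy\ge b$, for which the multiplier 1 is valid.

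The next theorem shows how much larger the full family can be.

**Theorem 3** *For every $n\ge1$ there is an instance with $t=5n+3$ and $m=O(n^3)$ in which one facet of $P_{\rm KC}(m)$ is augmented by at least $2^n$ facets of $P_{\rm CC}(m)$. Each has $3n+1$ levels, and no two are related by a permutation of the $x_i$.*

**Proof.** Put $q:=5n+1$, $\beta:=2q(q+1)$, $K:=8q$ and $m:=K\beta$. There are two *basic* capacity types, with coefficients $\alpha_k=q$ and $\alpha_k=q+1$ and with $C_k=K\alpha_k$. For each $j\in[q]$ there is also a *special* type, with

$$\alpha_k=\beta-(q+1-j)q,\qquad C_k=K\alpha_k+2j^2.$$

*(a) The IKC facet.* Let $y\in\mathbb Z_+^t$ have $h:=\beta-\alpha y\ge1$. Special coefficients exceed $\beta/2$, so $y$ contains at most one special unit. If it contains the $j$-th, then it contains at most $q-j$ basic units. Consequently

$$h\ge(q+1-j)q-(q-j)(q+1)=j,$$

and equality is attained by using $q-j$ units of the second basic type. In all cases,

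$$m-Cy\ge Kh-2\min\{h,q\}^2>0.\tag{8}$$

For each $h\in[q]$, some $y$ attains equality in the first inequality of (8).

It follows that $\alpha y\ge\beta$ is valid for $P_{\rm KC}(m)$. Each basic type alone gives a feasible tight point. So does the $j$-th special unit together with $q+1-j$ units of the first basic type. These $t$ points are linearly independent, so the inequality represents a facet. It is not a multiple of $Cy\ge m$.

*(b) The profiles.* Form $J\subseteq[q]$ by taking the number 1 and, for each $p=0,\dots,n-1$, one of the two sets $5p+\{3,4,6\}$ and $5p+\{3,5,6\}$. There are $2^n$ choices. Define

$$S_j(h):=Kh-2h^2+2(h-j)(h-j+1),\qquad S(h):=\min_{j\in J}S_j(h).$$

Each $S_j$ is affine, with positive even slope $K-4j+2$ and integer constant term.

Every $h\in\{0,\dots,q\}$ equals $j-1$ or $j$ for some $j\in J$. Thus $S(h)=Kh-2h^2$ at these points. For $h>q$ we have $S(h)\le S_q(h)\le Kh-2q^2$. Set

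$$\psi(\ell):=\beta-S^{-1}(m-\ell),\qquad 0\le\ell\le m.$$

This function is concave and increasing, with $\psi(m)=\beta$. By (8), it is at most $F_\alpha$. The $q+1$ integers $m-S(h)$, for $h=0,\dots,q$, are contacts.

*(c) The counting rule.* For consecutive members $j<j'$ of $J$, the lines $S_j$ and $S_{j'}$ meet at $h=(j+j'-1)/2$. The value of $S$ there is an integer. Hence $\psi$ has integer knots and $3n+1$ pieces.

Every member $j$ of $J$ has a neighbor in $J$ at distance 2. So $h=j-1$ or $h=j$ gives a contact interior to its piece. All pieces are therefore long, and the single run has at least $5n+2\ge3n+2$ contacts. Theorem 2 applies. Different sets $J$ give different sets of $x$-coefficients. ■

### 4.4 Facets with one level

Inequality (4) has one level but is not an AKC inequality. All such facets can be recovered from IKC facets by adding a capacity of size 1. Let

$$P^+_{\rm KC}(b):=\operatorname{conv}\{(s,y)\in\mathbb Z_+\times\mathbb Z_+^t:\ s+Cy\ge b\}.$$

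**Theorem 4** *Let $I\subseteq[m]$ with $|I|=b\ge1$, and let $a_0>0$ and $\alpha>0$. Then $x(I)\le a_0+\alpha y$ represents a facet of $P_{\rm CC}(m)$ if and only if $s+\alpha y\ge b-a_0$ represents a facet of $P^+_{\rm KC}(b)$. These facets, the CR inequalities and the bounds imply every valid inequality with one level.*

**Proof.** The map $(x,y)\mapsto(b-x(I),y)$ sends the feasible integer points onto those of $P^+_{\rm KC}(b)$ with $s\le b$. Hence one inequality is valid exactly when the other is. If the first represents a facet, the images of its tight points span a hyperplane, so the second represents a facet too.

Suppose that the second represents a facet. Each tight integer point has $s=\max\{0,b-Cy\}$ and $s\le b-a_0<b$. It gives a contact $\ell=b-s$ with $y\in Y_\alpha(\ell)$.

Some tight point has $s>0$, which gives a contact interior to $[0,b]$. Since $a_0>0$, Proposition 1 gives a tight point with $s+Cy>b$, and this point has $s=0$. Thus $b$ is a contact, and so is $b+1$ if $b<m$. Conditions 1 and 2 follow.

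Differences of tight points span $\{(\sigma,v):\sigma+\alpha v=0\}$. The combinations with $\sigma=0$ show that $V$ contains every $v$ with $\alpha v=0$. This is condition 3.

Finally, a valid one-level inequality is implied by the facets of $P^+_{\rm KC}(b)$ under the substitution $s=b-x(I)$. The trivial ones follow from the bounds. A nontrivial one can be scaled to $s+\alpha y\ge\beta$ with $\alpha>0$, and the point $(b,0)$ gives $\beta\le b$. If $\beta=b$, it follows from a CR inequality. Otherwise it is of the kind just treated. ■

## 5 The completeness question

### 5.1 When the Mazur–Hall system is complete

We use one published result: *if $t\le2$, every nontrivial facet of $P_{\rm CC}(m)$ has one level.* For $t=1$ this follows from [8]. For $t=2$, it is proved in [5] that, after scaling, the continuous variables have coefficients 0 or 1 in every facet of

$$\operatorname{conv}\Big\{(u,y)\in\mathbb R^m\times\mathbb Z^2_+:\ 0\le u\le\bar u,\ \ \sum_i u_i+Cy\ge b\Big\}.$$

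We apply this with $u_i=1-x_i$, $\bar u_i=1$ and $b=m$.

**Theorem 5** *Let $2\le C_1<\dots<C_t$. The Mazur–Hall system describes $P_{\rm CC}(m)$ for every $m$ if and only if $t=1$ or $C=(2,3)$. In all other cases, for every $m\ge C_1+C_t+1$ there is a nontrivial facet that is not given by a CR inequality and does not augment any IKC facet.*

**Proof.** *(a) Incompleteness.* We first construct a facet $s+\alpha y\ge\beta$ of $P^+_{\rm KC}(b)$ with $\beta<b\le C_1+C_t+1$.

Suppose that $C_t\ge C_1+2$. Put $\rho:=C_1+1$, $b:=C_t+\rho$ and $z:=\sum_{k\ge2}y_k$, and take

$$s+C_1y_1+\rho z\ge2\rho.$$

This is a mixed-integer rounding inequality [10]. It is valid because $s+C_1y_1\ge b>2\rho$ when $z=0$, and $s+C_1y_1\ge\rho$ when $z=1$. The points $(\rho,\mathbf e_t)$, $(1,\mathbf e_1+\mathbf e_t)$ and $(0,\mathbf e_k+\mathbf e_t)$ for $k\ge2$ are feasible, tight and affinely independent.

A feasible tight integer point with $s=0$ cannot have $z=0$. Nor can it have $z=1$, because $C_1$ does not divide $C_1+1$. Hence it has $z=2$ and $y_1=0$.

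The remaining case is $C=(c,c+1)$ with $c\ge3$. Put $b:=c+2$ and take

$$s+2y_1+3y_2\ge4.$$

Checking $y\in\{0,\mathbf e_1,\mathbf e_2\}$ shows that it is valid. The points $(2,\mathbf e_1)$, $(1,\mathbf e_2)$ and $(0,2\mathbf e_1)$ show that it represents a facet. The only tight integer point with $s=0$ has $y_2=0$.

In both cases, Theorem 4 gives a facet $x(I)\le b-\beta+\alpha y$ with $|I|=b$. It has a positive constant term, so it is not a CR inequality. Suppose that it augments an IKC facet over a set $I'$. Since $\alpha$ is not proportional to $C$, Theorem 2 gives $I\subseteq I'$. Then $\alpha y\ge\beta$ represents a facet of $P_{\rm KC}(|I'|)$, which is contained in $P_{\rm KC}(b)$. This is impossible, because its tight points all lie in one coordinate hyperplane.

*(b) Completeness.* Let $t=1$ or $C=(2,3)$. Every nontrivial facet has one level, and those with $a_0=0$ are given by CR inequalities. Any other corresponds to a facet $s+\alpha y\ge\beta$ of $P^+_{\rm KC}(b)$ with $\beta<b$. As in the proof of Theorem 4, it has a tight point with $s>0$ and a tight point $(0,y^0)$ with $Cy^0>b$.

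It suffices to find $t$ distinct tight integer points with $s=0$. Then $\alpha y\ge\beta$ represents an IKC facet, and our inequality is (1) with $\rho^*=1$. For $t=1$ the point $(0,y^0)$ is enough.

Let $C=(2,3)$, and suppose that $(0,y^0)$ is the only such point. There are then at least two tight integer points with $s\ge1$, and each has $s+Cy=b$.

- If one has $s\ge3$, trading slack for a unit of either type gives $\alpha\ge C$. Then $\beta\ge b$, a contradiction.
- If one has $s=2$, the same trade gives $\alpha_1\ge2$. The reverse trade at a tight point with $y_1\ge1$ gives $\alpha_1\le2$. So $(0,y+\mathbf e_1)$ is tight and has capacity exactly $b$, a contradiction.
- If two have $s=1$, then $\alpha=\sigma C$ for some $\sigma$, and $\beta=1+\sigma(b-1)$. Here $b\ge2$, so some $y\in\mathbb Z_+^2$ has $Cy=b$. This gives $\sigma b\ge\beta$, hence $\sigma\ge1$ and $\beta\ge b$, again a contradiction. ■

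**Example.** For the capacities $(4,8,12)$ used throughout [9], the proof produces the facets $x(I)\le7+4y_1+5y_2+5y_3$ with $|I|=17$. The computations reported in [9] had $m\le11$. Inequality (4) shows that for other capacities the system fails as early as $m=5$. ■

### 5.2 An upper bound on the gap

For a relaxation $R\supseteq P_{\rm CC}(m)$, define

$$\operatorname{gap}(R):=\inf\{\gamma\ge1:\ (x,\gamma y)\in P_{\rm CC}(m)\text{ for all }(x,y)\in R\}.$$

When $x$ is prescribed and capacity has nonnegative costs, this bounds the ratio of the optimal values over $P_{\rm CC}(m)$ and over $R$.

For $r\ge0$, let $R_r$ be defined by the bounds, the CR inequalities, and all valid inequalities $ax\le a_0+\alpha y$ in which $a\ge0$ has at most $r$ distinct positive entries. By Theorem 4, $R_1$ is described by the bounds, the CR inequalities and the facets obtained from the polyhedra $P^+_{\rm KC}(b)$.

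A *loading* of $y$ is a finite list of vectors $z^1,\dots,z^N\in\mathbb Z_+^t$, called *bins*, whose average is $y$. The *load* of bin $n$ is $L_n:=Cz^n$. Given $x$ with $x_1\ge\dots\ge x_m$, the loading *meets* level $b\in[m]$ if

$$\frac1N\sum_{n=1}^N\min\{L_n,b\}\ge x([b]).$$

**Proposition 4** *Let $1\ge x_1\ge\dots\ge x_m\ge0$, $y\ge0$ and $B\subseteq[m]$.*

*(a) Suppose that some loading of $y$ meets every level in $B$. Then $(x,y)$ satisfies each valid inequality with $a\ge0$ whose levels, after sorting $a$, lie in $B$. In particular, if $B=[m]$, then $(x,y)\in P_{\rm CC}(m)$.*

*(b) If $(x,y)\in R_r$ is rational and $|B|\le r$, then some loading of $y$ meets every level in $B$.*

**Proof.** (a) Sorting $a$ can only increase $ax$. Hence

$$ax-a_0\le-a_0+\sum_j w_j\,x([b_j])\le\frac1N\sum_n\psi(L_n)\le\frac1N\sum_n\alpha z^n=\alpha y.$$

(b) The set

$$H:=\operatorname{conv}\{(u,z)\in\mathbb Z^B\times\mathbb Z_+^t:\ u_b\le\min\{Cz,b\}\text{ for all }b\in B\}$$

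is a rational polyhedron. Every valid inequality $\sum_b w_bu_b\le a_0+\alpha z$ for $H$ has $w\ge0$. Substituting $u_b=x([b])$ and $z=y$ turns it into a valid inequality for $P_{\rm CC}(m)$ with at most $r$ levels. So the given point maps into $H$. Its image is a rational convex combination of the integer points defining $H$, and clearing denominators gives the loading. ■

**Theorem 6** *For all capacities, all $m$ and all $r\ge0$,*

$$\operatorname{gap}(R_r)\le1+\frac1{r+1}.$$

**Proof.** Put $\delta:=1/(r+1)$. The set $R_r$ is convex and full-dimensional, and $P_{\rm CC}(m)$ is closed. So it suffices to treat a rational point $(x,y)\in R_r$, and we may assume that $x$ is nonincreasing.

For $j\in[r]$, let $b_j$ be the number of indices $i$ with $x_i>1-j\delta$. By Proposition 4(b), some loading of $y$, with $N$ bins, meets every nonzero $b_j$.

*(a) Balancing.* Let $w$ denote the smallest load. If a bin of load $L$ contains a unit of type $k$ with $L-C_k>w$, move that unit to a bin of load $w$. The two new loads have the same sum as before and lie strictly between $w$ and $L$. So every level that was met is still met, and the integer $\sum_n L_n^2$ decreases. Repeat until no such move exists.

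A bin with at least two units now has load at most $2w$, as one sees by removing its smallest unit. For $b\ge2w$, every bin therefore satisfies

$$\min\{L_n,b\}=\sum_k\min\{C_k,b\}\,z^n_k.$$

By the CR inequalities, the balanced loading meets every level $b\ge2w$.

*(b) Adding capacity.* Make $r+1$ copies of each bin. Take one further copy of each of the $N$ bins, and add these, one each, to the $N$ least loaded of the $(r+1)N$ bins. The result is a loading of $(1+\delta)y$. Every enlarged bin has load at least $2w$.

Let $p_i$ and $p_i'$ be the fractions of bins with load at least $i$, before and after this step. Then $p_i'\ge p_i$ for all $i$, and

$$p_i'\ge\min\{1,p_i+\delta\}\qquad\text{for } i\le2w.\tag{9}$$

The balanced loading meets level $b$ exactly when $\sum_{i\le b}(p_i-x_i)\ge0$. The same holds for the new loading, with $p'$ in place of $p$.

*(c) The new loading meets every level.* Suppose that $b$ is the smallest level it misses. Then $p_b'<x_b\le1$. The balanced loading misses $b$ as well, so $b<2w$. By (9), $p_b+\delta<x_b$.

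For $r=0$ this is already impossible. For $r\ge1$ it gives $x_b>\delta=1-r\delta$. Let $j\in[r]$ be the smallest index with $x_b>1-j\delta$. Then $b\le b_j$ and $x_b\le1-(j-1)\delta$. For $b\le i\le b_j$ we obtain

$$p_i\le p_b<x_b-\delta\le1-j\delta<x_i.$$

Since the balanced loading misses $b$, it also misses $b_j$. This is a contradiction. Proposition 4(a) now gives $(x,(1+\delta)y)\in P_{\rm CC}(m)$. ■

### 5.3 Lower bounds on the gap

Let $R_{\rm aug}$ be defined by the bounds, the CR inequalities, and all facets of $P_{\rm CC}(m)$ that augment a nontrivial IKC facet. The polyhedron defined by the Mazur–Hall system lies between $R_{\rm aug}$ and $R_0$.

**Theorem 7** *For each $t\ge2$, the supremum of $\operatorname{gap}(R_{\rm aug})$ over instances with $t$ capacity types is at least $2-1/t$. Hence, over all instances, $R_0$, the Mazur–Hall system and $R_{\rm aug}$ each have supremum gap exactly 2.*

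**Proof.** Choose an integer $c>t$, and put $C_k:=c+k-1$ and $m:=c+t$. Consider the point

$$x^*_i:=1-1/c\quad(i\in[m]),\qquad y^*:=(m/c)\,\mathbf e_1.$$

It satisfies the CR inequalities, since $|I|\le\min\{c,|I|\}\,m/c$.

For $b\le c$, the only nontrivial facet of $P_{\rm KC}(b)$ is $\sum_k y_k\ge1$. For $c<b\le m$ we have $b<2c$, and the only nontrivial facet is

$$\sum_{k:\,C_k<b}y_k+2\sum_{k:\,C_k\ge b}y_k\ge2.$$

Indeed, each of these inequalities is valid, and its intercepts on the axes are feasible integer points. Neither is a multiple of $Cy\ge b$, so every augmenting facet has the form (7).

For $b\le c$, such a facet holds at $(x^*,y^*)$ because $y_1^*\ge1$. For $b>c$, the number $b-1$ is one of the capacities. A single unit of that type serves all but any one customer of $I$, which forces every $a_i\ge1$. The left side of (7) at $(x^*,y^*)$ is then at least $b/c+m/c\ge2$. Thus $(x^*,y^*)\in R_{\rm aug}$.

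On the face $y_2=\dots=y_t=0$ of $P_{\rm CC}(m)$, the inequality $\sum_i(1-x_i)+ty_1\ge2t$ is valid, as the cases $y_1=0$ and $y_1=1$ show. So $(x^*,\gamma y^*)\in P_{\rm CC}(m)$ requires

$$\gamma\ge\frac{2c}{c+t}-\frac1t.$$

Letting $c\to\infty$ proves the first claim. The second follows by letting $t\to\infty$ and using Theorem 6 with $r=0$. ■

Finally, we show that the order of convergence in Theorem 6 cannot be improved. We make no attempt to optimize the constant.

**Theorem 8** *For every $r\ge1$ there is an instance with $t=8r+3$ and $\operatorname{gap}(R_r)\ge1+1/(10^5r)$.*

**Proof.** Put

$$n:=2r,\quad u_j:=5^j,\quad M:=13u_n,\quad W:=90M,\quad m:=W+2u_n,\quad\Lambda:=100n.$$

For $j\in[n]$, let $\tau_j:=\frac12+\sum_{i=j+1}^n5^{j-i}$, so that $\frac12\le\tau_j<\frac34$.

The capacities and their coefficients are listed below. The first four rows occur once for each $j\in[n]$. We call the multiplier of $M$ the *digit* of a type.

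| capacity $C_k$ | coefficient $\alpha_k$ |
|---|---|
| $31M+4u_j$ | $31\Lambda+5j-\frac32+4\tau_j$ |
| $32M+3u_j$ | $32\Lambda+5j-\frac32+3\tau_j$ |
| $34M-u_j$ | $34\Lambda-3j-\tau_j$ |
| $35M-2u_j$ | $35\Lambda-3j-2\tau_j$ |
| $23M$ | $23\Lambda$ |
| $24M$ | $24\Lambda+\frac12$ |
| $25M$ | $25\Lambda$ |

Define a concave nondecreasing function, constant from $m$ onward, by

$$\psi(W+z):=90\Lambda+90\Lambda\min\{z,0\}+\sum_{j=1}^n\min\{z/u_j,2\}.$$

Its maximum is $9002n$. It is the profile of the inequality with $a_0=-\psi(0)$ and $a_i=\psi(i)-\psi(i-1)$. For $\theta\in\{1,2,3\}$, direct evaluation gives

$$\psi(W+\theta u_j)=90\Lambda+2j-\tfrac32+\theta\tau_j+\begin{cases}\frac12&\text{if }\theta=2,\\0&\text{otherwise.}\end{cases}\tag{10}$$

*(a) The inequality is valid.* We check that $\psi(Cy)\le\alpha y$ for $y\in\mathbb Z_+^t$. If $Cy<W$, then $\psi(Cy)\le0$ and there is nothing to prove. Let $D$ be the sum of the digits of the units in $y$.

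If $D\le89$, there are at most three units, and $Cy\le89M+12u_n<W$.

Each coefficient is at least $\Lambda-n$ times its digit. So if $D\ge91$, then $\alpha y\ge9009n>\max\psi$.

If $D=90$, the digits form one of the triples

$$(32,35,23),\qquad(31,35,24),\qquad(32,34,24),\qquad(31,34,25).$$

Let $j$ and $j'$ be the indices of the first and second unit.

- If $j'>j$, then $Cy\le W+4u_j-5u_j<W$.
- If $j'<j$, then $\psi(Cy)\le\psi(W+4u_j)<90\Lambda+2j+1$, while $\alpha y\ge90\Lambda+2j+\frac32$.
- If $j'=j$, the four triples have loads $W+\theta u_j$ with $\theta=1,2,2,3$ respectively. By (10), $\psi(Cy)=\alpha y$.

*(b) A point of $R_r$.* Let $x$ be the average of the vectors $\mathbf 1_{[W+2u_j]}$ over $j\in[n]$. Then

$$x([b])=\frac1n\sum_j\min\{W+2u_j,b\}.$$

For $J\subseteq[n]$ with $|J|=r$, form $2n$ bins as follows. For $j\in J$, use the two triples of index $j$ with load $W+2u_j$. For $j\notin J$, use the two with loads $W+u_j$ and $W+3u_j$.

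Each indexed type occurs once. The capacities $23M$, $24M$ and $25M$ occur $r$, $2r$ and $r$ times. So the average $y$ of the bins does not depend on $J$.

For $b$ outside the open interval $(W+u_j,W+3u_j)$,

$$\min\{W+u_j,b\}+\min\{W+3u_j,b\}=2\min\{W+2u_j,b\}.$$

The loading therefore meets every level outside the intervals with $j\notin J$. These intervals are pairwise disjoint, so any $r$ levels are met by a suitable choice of $J$. CR inequalities have one level, and Proposition 4(a) gives $(x,y)\in R_r$.

*(c) The violation.* We have $ax-a_0=\frac1n\sum_j\psi(W+2u_j)$. Every bin satisfies $\psi(L)=\alpha z$, so $\alpha y$ is the average of $\psi$ over the loads. By (10), the two bins of an index $j\notin J$ together fall short of $2\psi(W+2u_j)$ by exactly 1. Hence

$$ax-a_0=\alpha y+\frac r{2n}=\alpha y+\frac14.$$

Since $\alpha y\le9002n=18004r$, the inclusion $(x,\gamma y)\in P_{\rm CC}(m)$ requires $\gamma\ge1+1/(72016r)$. ■

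## 6 Conclusions

Every nontrivial facet of the integer capacity-cover polyhedron arises from a concave minorant of a knapsack-cover value function, and Theorem 1 says exactly which minorants give facets. Knapsack-cover facets for the original capacities can generate exponentially many of these. Even so, they do not improve the worst-case gap of the CR inequalities. A routine that generates IKC facets does improve it, from 2 to at most $3/2$, once it is given an additional unit capacity.

Two questions remain open. Theorem 5 assumes $C_1\ge2$, and we do not know a classification for $C_1=1$. Also, Theorems 6 and 8 determine the worst-case gap of $R_r$ only up to the constant multiplying $1/r$. Its exact value is unknown even for $r=1$.
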